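\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\title{Discrete Fourier transforms across the $1/f$ boundary:\\
a short proof through variance increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ould Haye and Philippe on the joint
Gaussian limit of discrete Fourier transforms of a stationary or integrated linear process with
memory parameter $d\in(-1/2,3/2)$. At $d=1/2$ the variance of the underlying partial sums turns
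from a power into a logarithm, but its increments follow a power law over the whole range. One
dominated convergence argument therefore covers the stationary, boundary and nonstationary
cases. No spectral density is used, and the only probabilistic input is the central limit theorem
for independent variables. The proof needs two moments instead of four. It also yields a short
derivation of the limits of the sample mean and sample variance of $1/f$ noise.
\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, $1/f$ noise, discrete Fourier transform,
linear process, central limit theorem.

\section{Introduction}

A memory parameter $d\in(-1/2,3/2)$ places stationary and nonstationary time series on a common
scale, as in \cite{HR}. For $d<1/2$ the series is stationary, while for $d\ge1/2$ it is the
cumulative sum of a stationary series with parameter $d-1$. The stationary theory is presented in
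\cite{GKS}. For the lowest Fourier frequencies, \cite{HB} and \cite{TH} describe the periodogram
under conditions on the spectral density, and \cite{MW} study related low-frequency weighted
averages. At the boundary $d=1/2$, known as $1/f$ noise, \cite{DK} find the limits of additive
functionals, including sample moments, when the innovations have a smooth distribution.

The main result of \cite{OHP}, their Theorem~2.1, covers the whole range under conditions on the
moving average coefficients. It states that the discrete Fourier transforms (DFT) at the first $s$
Fourier frequencies, divided by $n^{1/2+d}$, are jointly asymptotically Gaussian with an explicit
covariance matrix. Theirs is the only proof of the full statement that we know of. It first shows
by Fourier analysis that the matrix is positive definite. It then obtains the logarithmic growth
of the variance at the boundary from the spectral density and the Fej\'er kernel. Finally, it
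computes limiting covariances in three regimes and appeals to the variance asymptotics and the
central limit theorems for weighted linear processes in \cite{GKS}.

In this paper, we replace these ingredients by one elementary estimate and one passage to the
limit. Let $\rho\in[-1/2,1/2)$ be the memory parameter of the underlying stationary series, and
let $v(n)$ be the variance of its $n$th partial sum. Lemma~\ref{increments} shows that
\begin{equation}\label{key}
v(n)-v(n-1)\sim\kappa\,n^{2\rho},\qquad\kappa>0,
\end{equation}
with no exception at $\rho=-1/2$. In every regime the normalized DFT is, up to a deterministic
factor tending to one, the integral of the rescaled partial sum path against a fixed measure of
total mass zero. The covariances of such integrals involve only differences of values of $v$. By
\eqref{key}, they converge to those given by the single kernel
\[
\frac\kappa2\int_{|x-y|}^1t^{2\rho}\,dt,
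\]
which contains both the power kernels and the logarithmic one.

The estimate \eqref{key} also justifies a step of the original argument. At $d=1/2$, the
covariance calculation in \cite{OHP} invokes only $v(n)\sim\kappa\log n$. This determines
$v(n)-v(\lceil nr\rceil)$ up to $o(\log n)$, whereas its limit is needed.

Several of the devices used below are borrowed. Expressing the covariance of zero-sum combinations
through $v$ is classical \citep{Mat}; this identity and summation by parts both appear in
\cite{OHP}. Proving normality by bounding the coefficients of the innovations goes back to
\citet[Theorem~18.6.5]{IL}; see also \cite{PU} and \cite{ADGK}. That a logarithmic kernel acting on
mean-zero functions continues the family of fractional Brownian covariances is well known; see
\cite{DRSV}. For $|\rho|<1/2$, \eqref{key} also follows from standard covariance asymptotics
\citep[Proposition~3.2.1]{GKS}. Our contribution is to prove \eqref{key} directly, endpoint
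included, and to reduce the whole theorem to it.

Section~\ref{main} states the DFT theorem (Theorem~\ref{dft}) and, as a by-product, the companion
result on the sample mean and variance (Theorem~\ref{mean}). Section~\ref{test} records the
consequence for testing. All proofs are in Section~\ref{proofs}; that of Theorem~\ref{dft} is
complete at the end of Section~\ref{proofdft}.

\section{Main Results}\label{main}

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ with mean zero and variance
$\sigma^2\in(0,\infty)$. The linear process
\begin{equation}\label{linear}
Y_t=\sum_{j=0}^\infty a_j\epsilon_{t-j}
\end{equation}
is said to have memory parameter $\rho\in[-1/2,1/2)$ if, with $c\ne0$,
\begin{equation}\label{coef}
\begin{cases}
a_j\sim c\,j^{\rho-1},&\text{when }0<\rho<1/2,\\[2pt]
\sum_j|a_j|<\infty\ \text{ and }\ \sum_ja_j\ne0,&\text{when }\rho=0,\\[2pt]
a_j\sim c\,j^{\rho-1}\ \text{ and }\ \sum_ja_j=0,&\text{when }-1/2\le\rho<0.
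\end{cases}
\end{equation}
Put $S_0=0$, $S_k=Y_1+\dots+Y_k$ and $v(k)=\E S_k^2$. A process $(X_t)$ has memory parameter $d$
in either of the following situations:
\[
\begin{array}{llll}
\text{stationary:}&-1/2<d<1/2,&X_t=\mu+Y_t,&\rho=d,\\[2pt]
\text{integrated:}&\phantom{-}1/2\le d<3/2,&X_t=X_0+S_t,&\rho=d-1.
\end{array}
\]
Here $\mu\in\mathbb R$ and $X_0$ is any random variable. This class contains that of \cite{OHP},
who assume in addition that $\E\epsilon_1^4<\infty$ and, for $\rho<0$, that
$a_j=cj^{\rho-1}(1+O(j^{-1}))$.

With $B(p,q)=\Gamma(p)\Gamma(q)/\Gamma(p+q)$, set
\[
\delta(\rho)=\begin{cases}
8\sigma^2c^2,&\rho=-\frac12,\\[3pt]
\sigma^2\bigl(\sum_ja_j\bigr)^2,&\rho=0,\\[3pt]
\dfrac{\sigma^2c^2B(\rho,1-2\rho)}{\rho(2\rho+1)},&0<|\rho|<\frac12,
\end{cases}
\qquad
R_\rho(r)=-\frac{\delta(\rho)}2\times\begin{cases}
\log r,&\rho=-\frac12,\\[3pt]
r^{2\rho+1},&\rho>-\frac12.
\end{cases}
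\]
Fix $s\ge1$ and write $\phi_j(x)=\cos(2\pi jx)$, $\psi_j(x)=\sin(2\pi jx)$. Double integrals are
over $[0,1]^2$. The limiting covariance matrix is
\begin{equation}\label{Sigma}
\Sigma(d)=\begin{pmatrix}\Sigma^{(c)}(d)&0\\0&\Sigma^{(s)}(d)\end{pmatrix},
\end{equation}
with $s\times s$ blocks defined as follows. For $1/2\le d<3/2$,
\begin{equation}\label{Sint}
\begin{aligned}
\Sigma^{(c)}_{ij}(d)&=\iint\phi_i(x)\phi_j(y)R_{d-1}(|x-y|)\,dx\,dy,\\
\Sigma^{(s)}_{ij}(d)&=\iint\psi_i(x)\psi_j(y)R_{d-1}(|x-y|)\,dx\,dy.
\end{aligned}
\end{equation}
For $-1/2<d<1/2$, with $b_{ij}=1-(2d+1)\int_0^1x^{2d}(\phi_i(x)+\phi_j(x))\,dx$,
\begin{equation}\label{Sstat}
\begin{aligned}
\Sigma^{(c)}_{ij}(d)&=-\delta(d)\Bigl[b_{ij}
 +2\pi^2ij\iint\psi_i(x)\psi_j(y)|x-y|^{2d+1}\,dx\,dy\Bigr],\\
\Sigma^{(s)}_{ij}(d)&=-\delta(d)\,2\pi^2ij\iint\phi_i(x)\phi_j(y)|x-y|^{2d+1}\,dx\,dy.
\end{aligned}
\end{equation}

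\begin{remark}
For $1/2<d<3/2$, the definition of $\Sigma(d)$ in \cite{OHP} omits the minus sign in $R_{d-1}$.
This is a misprint: the sign is present in their proof, and it is necessary, since for example
$\iint\phi_1(x)\phi_1(y)|x-y|\,dx\,dy=-1/(4\pi^2)$. Otherwise \eqref{Sigma} is exactly their matrix.
\end{remark}

All the second-order information we need is in the next lemma.

\begin{lem}\label{increments}
For every $\rho\in[-1/2,1/2)$,
\[
g(n):=v(n)-v(n-1)\sim\kappa\,n^{2\rho},\qquad\text{as }n\to\infty,
\]
where $\kappa=(2\rho+1)\delta(\rho)$ if $\rho>-1/2$, and $\kappa=\delta(-1/2)$ if $\rho=-1/2$.
\end{lem}

For a finite signed measure $\nu$ on $[0,1]$ of total mass zero, define
\[
T_n(\nu)=\int S_{\lceil nx\rceil}\,\nu(dx),
\]
a linear combination of $S_0,\dots,S_n$. We call such a measure \emph{admissible} if
$\rho>-1/2$, or if $\rho=-1/2$ and it has a bounded density. For admissible measures, put
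\[
\langle\nu,\nu'\rangle=\iint R_\rho(|x-y|)\,\nu(dx)\,\nu'(dy).
\]

\begin{prop}\label{clt}
Let $\rho\in[-1/2,1/2)$ and let $\nu_1,\dots,\nu_q$ be admissible. Then
\[
n^{-\rho-1/2}\bigl(T_n(\nu_1),\dots,T_n(\nu_q)\bigr)
\xrightarrow{d}\mathcal N\bigl(0,(\langle\nu_i,\nu_j\rangle)_{i,j\le q}\bigr).
\]
\end{prop}

A suitable choice of the measures gives the main theorem.

\begin{thm}[{\citealp[Theorem~2.1]{OHP}}]\label{dft}
Suppose that $(X_t)$ has memory parameter $d\in(-1/2,3/2)$, and let $\lambda_j=2\pi j/n$. For
each fixed $s\ge1$,
\[
Z_n(s,d):=\frac1{n^{1/2+d}}
\left[\Bigl(\sum_{k=1}^n\cos(k\lambda_j)X_k\Bigr)_{j=1}^s,\
\Bigl(\sum_{k=1}^n\sin(k\lambda_j)X_k\Bigr)_{j=1}^s\right]
\xrightarrow{d}\mathcal N\bigl(0,\Sigma(d)\bigr).
\]
\end{thm}

Other choices give Theorem~2.2 of the same paper, which we state with the full joint limit. Let
$\bar X_n$ be the sample mean, $m=\lfloor\sqrt n\rfloor$, and
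\[
\hat\sigma_n^2=\frac1n\sum_{k=1}^n(X_k-\bar X_n)^2,\qquad
D_n=\frac1m\sum_{k=1}^m(X_k-X_{n-m+k}).
\]

\begin{thm}\label{mean}
{\bf Part A.} If $1/2<d<3/2$, then
$n^{1/2-d}\bar X_n\xrightarrow{d}\mathcal N\bigl(0,\delta(d-1)/(2d+1)\bigr)$.

\smallskip\noindent
{\bf Part B.} Let $d=1/2$ and $\delta=\delta(-1/2)$.
\begin{enumerate}
\item The vector $\bigl((\bar X_n,D_n)/\sqrt{\log n},\,Z_n(s,1/2)\bigr)$ converges in
distribution to $(W,Z)$, where $W$ and $Z$ are independent and
\[
W\sim\mathcal N\left(0,\frac\delta4\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\right),\qquad
Z\sim\mathcal N\bigl(0,\Sigma(1/2)\bigr).
\]
\item If $\E\epsilon_1^4<\infty$, then $\hat\sigma_n^2/\log n\to\delta/2$ in $L^2$. Consequently,
\[
\frac{\bar X_n^2}{\hat\sigma_n^2}\xrightarrow{d}\chi^2(1),\qquad
\frac{D_n^2}{\hat\sigma_n^2}\xrightarrow{d}\chi^2(1),\qquad
\frac1{n\log n}\sum_{k=1}^nX_k^2\xrightarrow{d}\frac\delta2\bigl(1+\chi^2(1)\bigr).
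\]
\end{enumerate}
\end{thm}

\section{Consequence for testing nonstationarity}\label{test}

The statistic in Proposition~3.1 of \cite{OHP} can be written as
\[
\tilde Q_n(s)=\frac{D_n^2/\log n+\|Z_n(s,1/2)\|^2}{\hat\sigma_n^2/\log n}.
\]
Suppose that $d=1/2$ and $\E\epsilon_1^4<\infty$. By Part~B of Theorem~\ref{mean},
$\tilde Q_n(s)$ converges in distribution to $2(W_2^2+\|Z\|^2)/\delta$. This is a weighted sum of
$2s+1$ independent $\chi^2(1)$ variables, the weights being $1$ and the eigenvalues of
$2\Sigma(1/2)/\delta$. We thus recover the parameter-free law from which their critical values are
computed.

\section{Proofs}\label{proofs}

We write $A_j=a_0+\dots+a_j$, with $A_j=0$ for $j<0$. If $\rho\le0$, then $(a_j)$ is absolutely
summable and $(A_j)$ is bounded. If $\rho<0$, then \eqref{coef} gives
\begin{equation}\label{A}
A_j=-\sum_{i>j}a_i\sim\frac c\rho\,j^\rho.
\end{equation}
The unit mass at $x$ is denoted by $\Delta_x$, and $C$ is a constant that may change from line to
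line.

We use the Lindeberg theorem in the following form: for real coefficients $w_{n,u}$,
$u\in\mathbb Z$,
\begin{equation}\label{lindeberg}
\sup_u|w_{n,u}|\to0\ \text{ and }\ \sigma^2\sum_uw_{n,u}^2\to\tau^2\in[0,\infty)
\quad\Longrightarrow\quad\sum_uw_{n,u}\epsilon_u\xrightarrow{d}\mathcal N(0,\tau^2).
\end{equation}
It follows by multiplying characteristic functions, since
$\log\E e^{\ii t\epsilon_1}\sim-\sigma^2t^2/2$ as $t\to0$. Because $\tau=0$ is allowed, we never
need to check that a covariance matrix is invertible.

\subsection{Proof of Lemma \ref{increments}}
\begin{proof}
Suppose that $\rho\ne0$ and $p_j\sim p\,j^{\alpha-1}$, where $p\ne0$ and
$0<\alpha<\min(1,1-\rho)$. Then
\begin{equation}\label{beta}
n^{1-\alpha-\rho}\sum_{j\ge0}p_ja_{j+n}
=\int_0^\infty n^{1-\alpha}p_{\lfloor nt\rfloor}\;n^{1-\rho}a_{\lfloor nt\rfloor+n}\,dt
\longrightarrow pc\,B(\alpha,1-\alpha-\rho).
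\end{equation}
Indeed, the integrand tends to $pc\,t^{\alpha-1}(1+t)^{\rho-1}$, and it is dominated by a multiple
of this function because $|p_j|\le C(j+1)^{\alpha-1}$ and $|a_j|\le C(j+1)^{\rho-1}$.

Let $\gamma(h)=\sigma^2\sum_ja_ja_{j+|h|}$ be the covariance function of $(Y_t)$. We have
\[
g(n)=\sum_{|h|<n}\gamma(h)=\sigma^2\sum_{|i-j|<n}a_ia_j.
\]
{\bf Case $\rho>0$.} By \eqref{beta} with $p_j=a_j$ and $\alpha=\rho$, we have
$\gamma(h)\sim\sigma^2c^2B(\rho,1-2\rho)h^{2\rho-1}$. Summing over $|h|<n$ gives
\begin{equation}\label{g}
g(n)\sim\frac{\sigma^2c^2}\rho\,B(\rho,1-2\rho)\,n^{2\rho}.
\end{equation}
{\bf Case $\rho\le0$.} Removing the pairs with $|i-j|\ge n$ from the absolutely convergent sum
$\sum_{i,j}a_ia_j$, we get
\[
g(n)=\sigma^2\Bigl(\sum_ja_j\Bigr)^2-2\sigma^2\sum_{j\ge0}A_ja_{j+n}.
\]
If $\rho=0$, the last sum tends to zero and $g(n)\to\delta(0)$. If $\rho<0$, the first term
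vanishes, and by \eqref{A} we may apply \eqref{beta} with $p_j=A_j$ and $\alpha=1+\rho$. Since
$-2B(1+\rho,-2\rho)=B(\rho,1-2\rho)$, we obtain \eqref{g} again.

The constant in \eqref{g} equals $\kappa$; at $\rho=-1/2$ this is because $B(-1/2,2)=-4$.
\end{proof}

\subsection{Proof of Proposition \ref{clt}}
\begin{proof}
Admissible measures form a vector space on which $T_n$ is linear. By the Cram\'er--Wold device, it
suffices to check the two conditions in \eqref{lindeberg} for $n^{-\rho-1/2}T_n(\nu)$, with $\nu$
admissible and $\tau^2=\langle\nu,\nu\rangle$.

\medskip\noindent
{\bf Variance.} We have $2\E S_kS_l=v(k)+v(l)-v(|k-l|)$, and a function of $x$ alone or of $y$
alone integrates to zero against $\nu(dx)\nu'(dy)$ when both measures have mass zero. Hence, for
any such measures,
\begin{equation}\label{cov}
n^{-2\rho-1}\Cov\bigl(T_n(\nu),T_n(\nu')\bigr)=\iint K_n(x,y)\,\nu(dx)\,\nu'(dy),
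\end{equation}
where, with $h=\bigl|\lceil nx\rceil-\lceil ny\rceil\bigr|$,
\[
K_n(x,y)=\frac{v(n)-v(h)}{2n^{2\rho+1}}=\frac12\int_{h/n}^1n^{-2\rho}g(\lceil nt\rceil)\,dt.
\]
Put $r=|x-y|$, so that $|h-nr|<1$. For $h/n<t\le1$ we have $\lceil nt\rceil\ge h+1>nr$, and hence
$\max(t,r)\le\lceil nt\rceil/n\le1$. By Lemma~\ref{increments}, the last integrand is therefore at
most $C(1+\max(t,r)^{2\rho})$ in absolute value. Integrating this bound over $(0,1)$ gives
\begin{equation}\label{bound}
|K_n(x,y)|\le\begin{cases}C,&\rho>-1/2,\\ C(1-\log r),&\rho=-1/2.\end{cases}
\end{equation}
The integrand tends to $\kappa t^{2\rho}$. So, unless $\rho=-1/2$ and $r=0$, dominated convergence
gives
\[
K_n(x,y)\longrightarrow\frac\kappa2\int_r^1t^{2\rho}\,dt=R_\rho(r)-R_\rho(1).
\]
For admissible $\nu$, the right side of \eqref{bound} is $|\nu|\otimes|\nu|$-integrable. We can
thus pass to the limit in \eqref{cov}. The constant $R_\rho(1)$ integrates to zero, and
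$n^{-2\rho-1}\Var\,T_n(\nu)\to\langle\nu,\nu\rangle$.

\medskip\noindent
{\bf Coefficients.} By \eqref{linear},
\begin{equation}\label{weights}
T_n(\nu)=\sum_uw_{n,u}\epsilon_u,\qquad
w_{n,u}=\int\bigl(A_{\lceil nx\rceil-u}-A_{-u}\bigr)\,\nu(dx).
\end{equation}
We need $\sup_u|w_{n,u}|=o(n^{\rho+1/2})$. The integrand is a sum of at most $n$ consecutive
$a_j$. It is uniformly $O(1)$ if $\rho\le0$, and $O(\sqrt n)$ by the Cauchy--Schwarz inequality if
$\rho>0$. This settles $\rho>-1/2$. If $\rho=-1/2$, the term $A_{-u}$ integrates to zero and $\nu$
has a bounded density, so that by \eqref{A}, uniformly in $u$,
\[
|w_{n,u}|\le\frac Cn\sum_{k=1}^n|A_{k-u}|\le\frac Cn\sum_{j=1}^nj^{-1/2}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{dft}}\label{proofdft}
\begin{proof}
To $f=\phi_j$ or $f=\psi_j$ we attach the admissible measure
\[
\nu_f=\begin{cases}
f(x)\,dx,&d\ge1/2,\\
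f(1)\Delta_1-f(0)\Delta_0-f'(x)\,dx,&d<1/2.
\end{cases}
\]
In the first case, $T_n(\nu_f)=\sum_{k=1}^nS_k\int_{(k-1)/n}^{k/n}f(x)\,dx$. In the second,
$\nu_f((t,1])=f(t)$ for $0\le t<1$, so that $T_n(\nu_f)=\sum_{k=1}^nf((k-1)/n)\,Y_k$. For $n>s$ we
have $\sum_{k=1}^ne^{\ii k\lambda_j}=0$, so neither $X_0$ nor $\mu$ affects the DFT. This gives
the exact identity
\begin{equation}\label{exact}
\frac{T_n(\nu_{\phi_j})+\ii\,T_n(\nu_{\psi_j})}{n^{\rho+1/2}}
=\frac{\theta_{n,j}}{n^{d+1/2}}\sum_{k=1}^ne^{\ii k\lambda_j}X_k,
\end{equation}
where $\theta_{n,j}=(1-e^{-\ii\lambda_j})/(\ii\lambda_j)$ if $d\ge1/2$ and
$\theta_{n,j}=e^{-\ii\lambda_j}$ if $d<1/2$. In both cases $\theta_{n,j}\to1$. By
Proposition~\ref{clt} and Slutsky's theorem, $Z_n(s,d)$ has a centred Gaussian limit, whose
covariances are the numbers $\langle\nu_{f_1},\nu_{f_2}\rangle$.

It remains to read off these numbers. The reflection $x\mapsto1-x$ preserves $|x-y|$, fixes one of
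$\nu_{\phi_i},\nu_{\psi_j}$ and changes the sign of the other. Hence
$\langle\nu_{\phi_i},\nu_{\psi_j}\rangle=0$. For $d\ge1/2$, the diagonal blocks are \eqref{Sint}
by definition. For $d<1/2$, put $\eta=\Delta_1-\Delta_0$. Then
\[
\nu_{\phi_j}=\eta+2\pi j\,\psi_j(x)\,dx,\qquad\nu_{\psi_j}=-2\pi j\,\phi_j(x)\,dx.
\]
The densities produce the double integrals in \eqref{Sstat}. Moreover
$\langle\eta,\eta\rangle=\delta(d)$ and, by reflection and an integration by parts,
\[
\langle\eta,2\pi j\,\psi_j\,dx\rangle=\delta(d)\int_0^1x^{2d+1}\,2\pi j\,\psi_j(x)\,dx
=\delta(d)\Bigl[-1+(2d+1)\int_0^1x^{2d}\phi_j(x)\,dx\Bigr].
\]
So the three terms of $\langle\nu_{\phi_i},\nu_{\phi_j}\rangle$ that contain $\eta$ add up to
$-\delta(d)b_{ij}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{mean}}
\begin{proof}
Let $\nu^*=dx-\Delta_0$. Then $\bar X_n=X_0+T_n(\nu^*)$, and $X_0$ is negligible because the
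normalizations tend to infinity.

\medskip\noindent
{\bf Proof of Part A.} Proposition~\ref{clt} applies to $\nu^*$, and
\[
\frac{\langle\nu^*,\nu^*\rangle}{\delta(d-1)}
=\int_0^1x^{2d-1}dx-\frac12\iint|x-y|^{2d-1}dx\,dy
=\frac1{2d}-\frac1{2d(2d+1)}=\frac1{2d+1}.
\]

\noindent
{\bf Proof of Part B.} Here $\rho=-1/2$. Lemma~\ref{increments} and \eqref{bound} give
\begin{equation}\label{log}
v(n)\sim\delta\log n,\qquad\sup_{n,x}\int_0^1|K_n(x,y)|\,dy<\infty.
\end{equation}
Since $(A_j)$ is bounded, the coefficients in \eqref{weights} are bounded uniformly over all $\nu$
of total variation at most $2$.

\smallskip
1. We have $D_n=T_n(\nu_n)$ with
$\nu_n=\frac nm(\mathbf 1_{(0,m/n]}-\mathbf 1_{(1-m/n,1]})\,dx$. Note that
$m^{-2}\sum_{k,l=1}^mv(|k-l|)=v(m)-2\iint K_m\,dx\,dy=v(m)+O(1)$. From \eqref{cov}, \eqref{log} and
$\log m\sim\frac12\log n$, we obtain
\begin{align*}
\Var\,T_n(\nu^*)&=K_n(0,0)+O(1)\sim\frac\delta2\log n,\\
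\Var\,D_n&=\frac1{m^2}\sum_{k,l=1}^m\bigl[v(n-m+l-k)-v(|k-l|)\bigr]\sim\frac\delta2\log n,\\
\Cov\bigl(T_n(\nu^*),D_n\bigr)&=\frac1{2m}\sum_{k=1}^m\bigl[v(k)-v(n-m+k)\bigr]+O(1)
\sim-\frac\delta4\log n.
\end{align*}
For admissible $\nu$, the covariances of $T_n(\nu)$ with $T_n(\nu^*)$ and $D_n$ are $O(1)$, again
by \eqref{cov} and \eqref{log}. Thus, for real $t_1,t_2$, the variance of
\[
\frac{t_1T_n(\nu^*)+t_2D_n}{\sqrt{\log n}}+T_n(\nu)
\]
tends to $\frac\delta2(t_1^2-t_1t_2+t_2^2)+\langle\nu,\nu\rangle$, and its coefficients tend to
zero uniformly. The claim follows from \eqref{lindeberg}, the Cram\'er--Wold device and
\eqref{exact}.

\smallskip
2. Put $U_n(x,y)=T_n(\Delta_x-\Delta_y)/\sqrt{\log n}$. The sample variance is half the mean
squared difference of two observations, that is,
\[
\frac{\hat\sigma_n^2}{\log n}=\frac12\iint U_n(x,y)^2\,dx\,dy.
\]
Write $U=U_n(x,y)=\sum_up_u\epsilon_u$ and $V=U_n(x',y')=\sum_uq_u\epsilon_u$. By independence,
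\[
\E(U^2V^2)=\E U^2\,\E V^2+2(\E UV)^2+(\E\epsilon_1^4-3\sigma^4)\sum_up_u^2q_u^2.
\]
By \eqref{log}, $\E U^2$ and $\E V^2$, and hence $\E UV$, are bounded uniformly in $n\ge2$ and in
the four points. The last sum is uniformly $O(1/\log n)$, since $p_u^2\le C/\log n$. When the four
points are distinct, $\E U^2$ and $\E V^2$ tend to $\delta$ by \eqref{log}, while $\E UV\to0$ by
\eqref{cov} and \eqref{bound}. By bounded convergence, the first two moments of
$\hat\sigma_n^2/\log n$ tend to $\delta/2$ and $\delta^2/4$, which proves the $L^2$ convergence.
The three remaining limits follow from item~1, Slutsky's theorem and the identity
$n^{-1}\sum_{k=1}^nX_k^2=\hat\sigma_n^2+\bar X_n^2$.
\end{proof}

\end{document}
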